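\documentclass[12pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amsthm,amssymb}

\begin{document}

\begin{center}
{\large \textbf{A LIGHTNING BOLT PRINCIPLE FOR NEURAL NETWORKS WITH
WEIGHTS FROM FINITELY MANY DIRECTIONS}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\textbf{Abstract.} We characterize geometrically the compact sets on which
single hidden layer networks with weights from $k$ fixed straight lines are
dense in the space of continuous functions. A criterion of this kind was known
for $k=2$. For every $k$, we show that the measures orthogonal to the networks,
and hence density and the approximation error, are determined by alternating
sequences of $n$ points whose signs cancel up to $O(k\log n)$ in each
half-space normal to a given direction. We also prove that the order $\log n$
is best possible for every system of three or more pairwise independent
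directions.

\bigskip

\begin{center}
{\large \textbf{1. Introduction}}
\end{center}

One of the first questions about any neural network model is which functions it
can approximate. A network with one hidden layer, input
$\mathbf{x}\in\mathbb{R}^d$ and a continuous activation function $\sigma$
produces sums
\begin{equation*}
\sum_{i=1}^{r}c_i\sigma(\mathbf{w}^i\cdot\mathbf{x}-\theta_i).\tag{1.1}
\end{equation*}
When all parameters are free and $\sigma$ is not a polynomial, these sums are
dense in $C(X)$ for every compact $X\subset\mathbb{R}^d$ (see \cite{LLPS,P}).
When the weights are confined to the lines spanned by $k$ vectors
$\mathbf{a}^1,\dots,\mathbf{a}^k$, the answer depends on the geometry of $X$.

Ismailov and Savas \cite[Theorem 2.4]{IS} reduced this problem to the question
whether $X$ carries a nonzero measure with zero projections in all $k$
directions. For $k=2$ they obtained a geometric criterion
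\cite[Theorem 2.5]{IS} from the lightning bolt principle of Marshall and
O'Farrell \cite{MO}, which builds such measures from alternating sums of point
masses. For $k>2$ they had only a necessary geometric condition, the absence of
closed paths. In the remark after their Corollary 2.3 they left two problems
open: to find the sequences of points that should replace bolts, and to
describe all the orthogonal measures. They noted that the second problem is
open even for the coordinate directions. Questions on sums of more than two
algebras were already raised in \cite{MO}.

Two earlier results on the case $k>2$ are close to our subject. On Cartesian
products, Golomb's formula, as proved by Ismailov \cite{I}, expresses the
approximation error through closed paths. For general compact sets, Sternfeld
\cite{St} showed that three or more maps may separate atomic measures uniformly
without doing so for all measures, and he characterized the uniformly
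separating families for which this does not happen. The more recent error
formulas in terms of bolts (see \cite{AI} and the references there) concern two
algebras.

The aim of this paper is to solve the two problems from \cite{IS} for all $k$,
all directions and all compact sets. We measure the cancellation in an
alternating sequence on half-spaces instead of hyperplanes. This leads to a
description of all orthogonal measures (Theorem 2.6), and to a density
criterion and an error formula (Theorem 2.7). It is enough to consider
sequences of $n$ points whose imbalance is at most $20k\log n$. For two
directions, imbalance $1$ suffices. We prove that for any three or more
pairwise independent directions the logarithm is unavoidable (Theorem 2.10),
and that cancellation on hyperplanes cannot serve instead (Theorem 2.11). Our
methods come in part from the discrepancy theory of permutations
\cite{BF,B,NNN}.

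\bigskip

\begin{center}
{\large \textbf{2. Geometric results}}
\end{center}

Throughout this section $X\subset\mathbb{R}^d$ is a nonempty compact set,
$\mathbf{a}^1,\dots,\mathbf{a}^k$ are nonzero vectors, $W$ is the union of the
lines spanned by them, and $\Theta$ is a nonempty open interval. Put
$\pi_i(\mathbf{x})=\mathbf{a}^i\cdot\mathbf{x}$ and consider the following
subspaces of $C(X)$:
\begin{align*}
\mathcal{M}(\sigma;W,\Theta)&=\operatorname{span}\{\sigma(\mathbf{w}\cdot
\mathbf{x}-\theta):\ \mathbf{w}\in W,\ \theta\in\Theta\},\\
\mathcal{R}&=\{g_1\circ\pi_1+\dots+g_k\circ\pi_k:\ g_i\in C(\mathbb{R})\}.
\end{align*}
Measures are finite real Borel measures, $\|\mu\|$ is the total variation, and
$F\circ\mu$ is the image of $\mu$ under a map $F$. Thus
$\mu\perp\mathcal{R}$ if and only if $\pi_i\circ\mu=0$ for $i=1,\dots,k$.
Logarithms are to the base $2$.

We call $\sigma$ \textit{admissible} if it is continuous, is not a polynomial,
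and $\sigma(-\theta)\ne0$ for some $\theta\in\Theta$. The last requirement is
not stated in \cite{IS}, but it cannot be omitted: without it all the networks
vanish at the origin, as happens for $\sigma(t)=\max(t,0)$ and $\Theta=(1,2)$.
The following lemma is well known when $\sigma$ is not a polynomial on
$-\Theta$ (see \cite{P}).

\bigskip

\textbf{Lemma 2.1.} \textit{If $\sigma$ is admissible, then
$\mathcal{M}(\sigma;W,\Theta)$ and $\mathcal{R}$ have the same closure in
$C(X)$.}

\begin{proof}
The first space lies in the second. So it suffices to show that the functions
$\sigma(ty+b)$, with $t\in\mathbb{R}$ and $b\in B=-\Theta$, span a dense
subspace on each compact interval. Otherwise there is a compactly supported
measure $\rho\ne0$ with
\begin{equation*}
\int\sigma(ty+b)\,d\rho(y)=0,\qquad t\in\mathbb{R},\ b\in B.\tag{2.1}
\end{equation*}
Choose $r$ with $\int y^r d\rho\neq0$. Differentiating (2.1) $r$ times at
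$t=0$, in the sense of distributions in $b$, we get $\sigma^{(r)}=0$ on $B$.
Hence $\sigma$ equals a polynomial $P$ on $B$. The polynomial
$\int P(ty+b)d\rho(y)$ vanishes on an open set of pairs $(t,b)$, hence
everywhere. Therefore $\sigma_0=\sigma-P\not\equiv0$ also satisfies (2.1).

Let $J\ne\mathbb{R}$ be the largest open interval containing $B$ on which
$\sigma_0=0$, and let $H$ be the convex hull of $\operatorname{supp}\rho$. By
admissibility, $H\ne\{0\}$. Take $b\in B$ and move $t$ away from $0$, in a
suitable direction independent of $b$, until $b+tH$ first contains an endpoint
of $J$. For all but at most one $b$ it then contains only one endpoint. Fix
such $b$ and $t$, and suppose, by symmetry, that this is the right endpoint
$\beta$. For $b'$ near $b$, the integral $\int\sigma_0(ty+b')d\rho(y)$ equals
the convolution of $\sigma_0\mathbf{1}_{[\beta,\beta+1]}$ with the image of
$\rho$ under $y\mapsto-ty$. By Titchmarsh's theorem, the convex hulls of
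compact supports add under convolution. So the support of this convolution
begins at $\beta-\max(tH)=b$, which contradicts (2.1).
\end{proof}

We now introduce the objects that will replace bolts. The \textit{defect} of a
measure $\mu$ is the seminorm
\begin{equation*}
D(\mu)=\max_{1\le i\le k}\ \sup_{t\in\mathbb{R}}|\mu\{\pi_i\le t\}|.\tag{2.2}
\end{equation*}
Clearly $D(\mu)=0$ if and only if $\mu\perp\mathcal{R}$. Also
$|\mu(X)|\le D(\mu)\le\|\mu\|$, and $|\mu(\pi_i^{-1}I)|\le2D(\mu)$ for every
interval $I$. For a finite sequence $l=(\mathbf{p}^1,\dots,\mathbf{p}^n)$ in
$X$, with repetitions allowed, put
\begin{equation*}
\nu_l=\sum_{j=1}^n(-1)^{j+1}\delta_{\mathbf{p}^j},\qquad
\mu_l=\frac1n\,\nu_l,\qquad D(l)=D(\nu_l).
\end{equation*}
Thus $D(l)$ is the largest difference between the numbers of odd and even terms
of $l$ in a half-space $\mathbf{a}^i\cdot\mathbf{x}\le t$. It depends only on
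the order of the points along the $k$ directions.

For an infinite sequence $l$, let $l_n$ consist of its first $n$ terms. We call
$l$ a \textit{generalized bolt} if $D(l_n)=o(n)$. In an ordinary bolt for two
directions, consecutive points have alternately the same value of $\pi_1$ and
of $\pi_2$. All terms except the end ones then cancel in pairs, so that
$D(l_n)\le1$.

To control weak* convergence we add one auxiliary projection. Let
$\Omega\subset[-1,1]$ be the Cantor set of the sums
$\sum_{j\ge1}\pm2\cdot3^{-j}$. Fix a continuous surjection
$\varphi:\Omega\to X$ and put
$\pi_0(\mathbf{x})=\min\varphi^{-1}(\mathbf{x})$. The sets $\{\pi_0\le t\}$ are
compact, so $\pi_0$ is a Borel function. Let $D^*$ be defined as in (2.2), but
with $0\le i\le k$, and put $\kappa=k+1$.

\bigskip

\textbf{Lemma 2.2.} \textit{Let $(\eta_s)$ be a norm bounded sequence of
measures on $X$. If $D(\eta_s)\to0$, then all its weak* limit points are
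orthogonal to $\mathcal{R}$. If $D^*(\eta_s)\to0$, then $\eta_s\to0$ weak*.}

\begin{proof}
On a compact interval, a continuous function $g$ is a uniform limit of linear
combinations of the functions $\mathbf{1}_{(-\infty,t]}$. Hence
$\sup_t|\eta_s\{\pi_i\le t\}|\to0$ implies $\int g\circ\pi_i\,d\eta_s\to0$.
This gives the first assertion. For the second, note that each $f\in C(X)$
equals $g\circ\pi_0$, where $g$ is a continuous extension of $f\circ\varphi$.
\end{proof}

Let $\xi$ be a finitely supported measure, and write $\xi(\mathbf{x})$ for its
mass at $\mathbf{x}$. We call $\mathbf{x}$ \textit{fractional} for $\xi$ if
$\xi(\mathbf{x})\notin\mathbb{Z}$, and denote the number of such points by
$\operatorname{fr}(\xi)$. If there are none, $\xi$ is an \textit{integer
measure}. A \textit{rounding} of $\xi$ is a finitely supported measure $\xi'$
with $\lfloor\xi(\mathbf{x})\rfloor\le\xi'(\mathbf{x})\le
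\lceil\xi(\mathbf{x})\rceil$ for all $\mathbf{x}$. In this case
$\|\xi'-\xi\|\le\operatorname{fr}(\xi)$. The next lemma is the Beck--Fiala
method \cite{BF} in the form used by Bohus \cite{B} for permutations.

\bigskip

\textbf{Lemma 2.3.} \textit{For each integer $R\ge1$, a finitely supported
measure $\xi$ has a rounding $\xi'$ with
$\operatorname{fr}(\xi')\le2^{-R}\operatorname{fr}(\xi)$ and
$D^*(\xi'-\xi)\le2\kappa R$.}

\begin{proof}
A rounding of a rounding is a rounding, so we may take $R=1$. For each
$i=0,\dots,k$, list the $r=\operatorname{fr}(\xi)$ fractional points in
nondecreasing order of $\pi_i$. Cut the list into consecutive blocks of
$2\kappa$ points and a shorter remainder. There are at most $r/2$ blocks in
all. The roundings that preserve the mass of every block form a nonempty
polytope, cut from a box in $\mathbb{R}^r$ by at most $r/2$ equations. A vertex
$\xi'$ of this polytope has at most $r/2$ fractional points. The set
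$\{\pi_i\le t\}$ meets the $i$-th list in whole blocks and fewer than $2\kappa$
further points. Hence $D^*(\xi'-\xi)\le2\kappa$.
\end{proof}

Up to the constant, the following lemma can also be derived from Bohus's bound
by the transference principle in \cite{ABN}. We give a direct proof.

\bigskip

\textbf{Lemma 2.4.} \textit{Let $\mu(X)=0$ and $\|\mu\|\le1$. For each $n\ge2$
there is a sequence $l$ of $n$ points of $X$ with}
\begin{equation*}
D^*(\nu_l-n\mu)\le8\kappa\log n+O(1),
\end{equation*}
\textit{where the implied constant depends only on $k$.}

\begin{proof}
By adding the same point mass to both Jordan parts, write $\mu=\rho^+-\rho^-$
with positive measures of mass $1/2$. Let $\rho$ be one of them. For each
$i=0,\dots,k$, mark the points $\min\{t:\rho\{\pi_i\le t\}\ge j/n\}$ for
$1\le j\le n/2$. These points and the complementary open intervals partition
the line, and each of the open intervals has $(\pi_i\circ\rho)$-measure at most
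$1/n$. Consider the preimages $A$ of all parts of these $\kappa$ partitions.
Their number is at most $N=\kappa(n+1)$.

The vector $(n\rho(A))_A$ is a nonnegative combination of the finitely many
vectors $(\mathbf{1}_A(\mathbf{x}))_A$, $\mathbf{x}\in X$. By
Carath\'eodory's theorem, $N$ of them suffice. So there is a positive measure
$\xi$ with at most $N$ atoms such that $\xi(A)=n\rho(A)$ for all $A$, and
therefore $D^*(\xi-n\rho)\le1$. Lemma 2.3 with $R=\lfloor\log N\rfloor+1$ gives
a nonnegative integer measure $\xi'$ with
$D^*(\xi'-n\rho)\le\Delta=1+2\kappa R$.

In particular $|\xi'(X)-n/2|\le\Delta$. By adding or removing at most
$\Delta+1$ unit masses, we obtain $\lceil n/2\rceil$ points for $\rho^+$ and
$\lfloor n/2\rfloor$ points for $\rho^-$. Take them as the odd and the even
terms of $l$. Then $D^*(\nu_l-n\mu)\le4\Delta+2$.
\end{proof}

The usual passage from finite point sets to one infinite sequence costs a
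further factor $\log n$ (see \cite{ABN}). We reduce this factor to
$\log\log n$ by letting a small proportion of the points cancel earlier ones.
The idea is related to discrepancy with recourse \cite{G}. Put
$\Lambda(N)=\log N\,\log\log N$.

\bigskip

\textbf{Lemma 2.5.} \textit{Let $N$ be large and let $\alpha,\beta$ be integer
measures with $\|\beta-\alpha\|\le N$. There are integer measures
$\alpha=\xi_0,\xi_1,\dots,\xi_M=\beta$ such that
$\Lambda(N)\le N/M<2\Lambda(N)$ and}
\begin{equation*}
\|\xi_j-\xi_{j-1}\|\le(1+o(1))\frac NM,\qquad
D^*\Big(\xi_j-\alpha-\frac jM(\beta-\alpha)\Big)=O(\Lambda(N)).
\end{equation*}
\textit{For fixed $k$, these estimates are uniform in $\alpha,\beta,j$ as
$N\to\infty$.}

\begin{proof}
Write $\Lambda=\Lambda(N)$ and choose $M=2^s$ with $\Lambda\le N/M<2\Lambda$.
Put $R=\lceil\log(12\Lambda)\rceil$ and
\begin{equation*}
F_r=\frac{N}{2^r\Lambda},\qquad L_0=N,\qquad
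L_{r+1}=\frac{L_r}2+3F_r+4\kappa R .
\end{equation*}
For $r\le s$ we have
\begin{equation*}
2^rL_r\le N+(6s+8\kappa R)\frac N\Lambda=(1+o(1))N.\tag{2.3}
\end{equation*}
In particular, $L_r\le2\Lambda F_r$ for large $N$.

For $r=0,\dots,s$ we construct a chain of $2^r+1$ finitely supported measures
from $\alpha$ to $\beta$ with three properties. Each member has at most $F_r$
fractional points. Neighbors differ by at most $L_r$ in norm. The $j$-th member
is within $6\kappa Rr$ of $\alpha+j2^{-r}(\beta-\alpha)$ in the seminorm $D^*$.
For $r=0$ the chain is $(\alpha,\beta)$.

Let $\xi,\eta$ be neighbors in the $r$-th chain and let $\zeta=(\xi+\eta)/2$.
Let $B$ be the set of points fractional for $\xi$ or $\eta$. Let $P$ and $Q$ be
the sets of points outside $B$ at which $\xi<\eta$ and $\xi>\eta$,
respectively. Then $|B|\le2F_r$ and $|P|+|Q|\le L_r\le2\Lambda F_r$, and all
fractional points of $\zeta$ lie in $B\cup P\cup Q$. Apply Lemma 2.3 separately
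to the restrictions of $\zeta$ to these three sets. This gives a rounding
$\zeta'$ with
\begin{equation*}
\operatorname{fr}(\zeta')\le3\cdot\frac{F_r}{6}=F_{r+1},\qquad
D^*(\zeta'-\zeta)\le6\kappa R .
\end{equation*}
On $P$ we have $\xi\le\zeta'\le\eta$, because $\xi$ and $\eta$ are integer
there. So the norms of $\zeta'-\xi$ and $\eta-\zeta'$ on $P$ equal their
masses, which the rounding has changed by at most $2\kappa R$. The same holds
on $Q$ with the signs reversed. Therefore
\begin{equation*}
\max(\|\zeta'-\xi\|,\|\eta-\zeta'\|)\le L_r/2+2F_r+4\kappa R .
\end{equation*}
Insert such a measure $\zeta'$ between each pair of neighbors. Then apply
Lemma 2.3 with one halving to each old member. This leaves $\alpha$ and $\beta$
unchanged, and moves the other old members by at most $F_r$ in norm and
$2\kappa$ in $D^*$. The result is the required chain for $r+1$.

Since $F_s<2$, each member of the last chain has at most one fractional point.
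Replace its mass by a nearest integer. The lemma follows from (2.3) and
$Rs=O(\Lambda)$.
\end{proof}

We can now describe all the orthogonal measures.

\bigskip

\textbf{Theorem 2.6.} \textit{For a measure $\mu$ on $X$ the following are
equivalent.}

\textit{1) $\mu\perp\mathcal{R}$ and $\|\mu\|\le1$.}

\textit{2) $\mu$ is the weak* limit of $\mu_{l^{(n)}}$, where $l^{(n)}$ is a
sequence of $n$ points of $X$ and $D(l^{(n)})\le20k\log n$ for all large $n$.}

\textit{3) $\mu$ is the weak* limit of $\mu_{l_n}$ for an infinite sequence $l$
in $X$ with $D(l_n)=O(\log n\,\log\log n)$.}

\textit{4) $\mu$ is a weak* limit point of $\mu_{l_n}$ for a generalized bolt
$l$ in $X$.}

\begin{proof}
Obviously 3) implies 4). By Lemma 2.2, each of 2) and 4) implies 1). Assume 1).
Then $D(\mu)=0$ and $\mu(X)=0$. Since $8\kappa<20k$, Lemmas 2.4 and 2.2 give
2). It remains to prove 3).

Let $N_j=2^{2^j}$. By Lemma 2.4 there are integer measures $\beta_j$ with
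$\|\beta_j\|\le N_j$ and $D^*(\beta_j-N_j\mu)=O(\log N_j)$. For large $j$, join
$\beta_{j-1}$ to $\beta_j$ by Lemma 2.5 with $N=N_j+N_{j-1}$. Assign to the
members of this chain equally spaced times from $N_{j-1}$ to $N_j$. Putting the
chains together, we obtain integer measures $\eta_0,\eta_1,\dots$ and times
$t_0<t_1<\cdots$. Let $h_r=t_{r+1}-t_r$. Since $N_{j-1}=\sqrt{N_j}$, we have
$h_r\to\infty$, $h_r=O(\Lambda(t_r))$ and
\begin{equation*}
\|\eta_{r+1}-\eta_r\|\le(1+o(1))h_r,\qquad
D^*(\eta_r-t_r\mu)=O(\Lambda(t_r)).
\end{equation*}

Pass from $0$ to $\eta_0$, and from each $\eta_r$ to $\eta_{r+1}$, by adding
masses $\pm\delta_{\mathbf{p}}$ one at a time. By inserting idle pairs
$\delta_{\mathbf{p}},-\delta_{\mathbf{p}}$ where needed, we make the passage
from $\eta_r$ to $\eta_{r+1}$ take $(1+o(1))h_r$ moves. Then $\eta_r$ is
reached after $n_r=(1+o(1))t_r$ moves. The sum $\zeta_n$ of the first $n$ moves
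satisfies
\begin{equation*}
D^*(\zeta_n-t_r\mu)=O(\Lambda(n)),\qquad n_r\le n<n_{r+1}.\tag{2.4}
\end{equation*}
In particular $\zeta_n(X)=O(\Lambda(n))$, so there are infinitely many moves of
each sign.

Let $\mathbf{u}^1,\mathbf{u}^2,\dots$ and $\mathbf{v}^1,\mathbf{v}^2,\dots$ be
the points of the positive and of the negative moves, in their original order.
Put $l=(\mathbf{u}^1,\mathbf{v}^1,\mathbf{u}^2,\mathbf{v}^2,\dots)$. Among the
first $n$ moves, $(n+\zeta_n(X))/2$ are positive. Hence
$\|\nu_{l_n}-\zeta_n\|\le|\zeta_n(X)|+1$, and (2.4) holds with $\nu_{l_n}$ in
place of $\zeta_n$. As $D(\mu)=0$, we get $D(l_n)=O(\Lambda(n))$. As
$t_r/n\to1$, we also get $D^*(\mu_{l_n}-\mu)\to0$. Lemma 2.2 completes the
proof.
\end{proof}

Let us return to the networks. Denote by $E(f)$ the distance from $f\in C(X)$
to $\mathcal{M}(\sigma;W,\Theta)$. For a function $\omega$, put
\begin{equation*}
S_n(f,\omega)=\sup\Big\{\frac1n\Big|\sum_{j=1}^n(-1)^{j+1}f(\mathbf{p}^j)\Big|:
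\ l=(\mathbf{p}^1,\dots,\mathbf{p}^n)\in X^n,\ D(l)\le\omega(n)\Big\},
\end{equation*}
where $\sup\emptyset=0$. We say that $X$ satisfies the
\textit{$\omega$-bolt condition} if $S_n(f,\omega)\to0$ for every $f\in C(X)$.
The smaller $\omega$ is, the fewer sequences have to be tested.

\bigskip

\textbf{Theorem 2.7.} \textit{Let $\sigma$ be admissible, let $k\ge1$ and put
$\omega(n)=20k\log n$. Each of the following conditions is necessary and
sufficient for $\mathcal{M}(\sigma;W,\Theta)$ to be dense in $C(X)$.}

\textit{1) $X$ satisfies the $\omega$-bolt condition.}

\textit{2) $\mu_{l_n}\to0$ weak* for every generalized bolt $l$ in $X$.}

\textit{3) $\mu_{l_n}\to0$ weak* for every infinite sequence $l$ in $X$ with
$D(l_n)=O(\log n\,\log\log n)$.}

\textit{Moreover, whether or not density holds, for every $f\in C(X)$}
\begin{equation*}
E(f)=\lim_{n\to\infty}S_n(f,\omega)
=\max_l\ \limsup_{n\to\infty}\Big|\int_X f\,d\mu_{l_n}\Big|,\tag{2.5}
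\end{equation*}
\textit{where $l$ runs over the sequences in 2), or over those in 3).}

\begin{proof}
By Lemma 2.1 and the Hahn--Banach theorem,
\begin{equation*}
E(f)=\max\Big\{\Big|\int_X f\,d\mu\Big|:\ \mu\perp\mathcal{R},\
\|\mu\|\le1\Big\}.\tag{2.6}
\end{equation*}

\textbf{Necessity.} The unit ball of measures is weak* sequentially compact. So
Lemma 2.2 and (2.6) give $\limsup S_n(f,\omega)\le E(f)$, and also
$\limsup|\int f d\mu_{l_n}|\le E(f)$ for every generalized bolt. If density
holds, then $E(f)=0$ for all $f$, and 1)--3) follow.

\textbf{Sufficiency.} Apply Theorem 2.6 to a measure attaining the maximum in
(2.6). We obtain $\liminf S_n(f,\omega)\ge E(f)$, and a sequence $l$ as in 3)
with $|\int f d\mu_{l_n}|\to E(f)$. This proves (2.5). Hence each of 1)--3)
forces $E(f)=0$ for all $f$.
\end{proof}

\textbf{Examples.}

(1) Take the coordinate directions in $\mathbb{R}^3$, numbers
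$0<\alpha<\beta<1$ and a sequence $(u_j)$ uniformly distributed in $[0,1]$.
With braces denoting fractional parts, put
\begin{equation*}
\mathbf{p}^{2j-1}=(u_j,u_j,u_j),\qquad
\mathbf{p}^{2j}=(u_j,\{u_j+\alpha\},\{u_j+\beta\}).
\end{equation*}
This is a generalized bolt. Its closure $X$ consists of four parallel segments.
The odd and the even terms lie in disjoint closed sets, so the networks are not
dense in $C(X)$.

(2) Suppose that $(\pi_1,\dots,\pi_k)$ maps $X$ injectively onto a chain for
the coordinatewise order, for instance a monotone staircase. Then
$h=\pi_1+\dots+\pi_k$ is injective on $X$. Each nonempty set $X\cap\{h\le t\}$
is an intersection of $k$ nested sets $X\cap\{\pi_i\le t_i\}$, hence one of
them. Thus $|\mu_{l_n}\{h\le t\}|\le D(l_n)/n$. As in Lemma 2.2, condition 2)
follows, and the networks are dense in $C(X)$.

\bigskip

For $k=2$, the criterion of Marshall and O'Farrell (see
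\cite[Proposition 2.2]{IS}) shows that the $\omega$-bolt condition with
$\omega\equiv1$ already implies density. We are going to show that for three
directions $\omega$ must grow logarithmically. In the next two lemmas we work
in the plane with
\begin{equation*}
\pi_1=x,\qquad\pi_2=y,\qquad\pi_3=x+y.\tag{2.7}
\end{equation*}
Let $\gamma$ be the probability measure on $\Omega$ for which the signs in
$\sum\pm2\cdot3^{-j}$ are independent and equally likely.

The first lemma gives a measure no large multiple of which is close to an
integer measure. That three permutations can have logarithmic discrepancy was
proved by Newman, Neiman and Nikolov \cite{NNN} (see also \cite{F}). We use a
different triple, the three depth-first orders of a binary tree. The descent
along the tree is modeled on a hypergraph of P\'alv\"olgyi \cite{Pa}.

\bigskip

\textbf{Lemma 2.8.} \textit{There exist a compact set $T\subset\mathbb{R}^2$ on
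which $\pi_1$ is injective, a probability measure $m$ on $T$, and continuous
nondecreasing functions $q_1,q_2,q_3$ on $\Omega$ such that
$\pi_i\circ m=q_i\circ\gamma$ and}
\begin{equation*}
|\lambda|\le2^{80D(\xi-\lambda m)}\tag{2.8}
\end{equation*}
\textit{for all real $\lambda$ and all integer measures $\xi$ on $T$.}

\begin{proof}
Let $T_0=\emptyset$. Let $T_h$ consist of the point $\mathbf{o}=(-2,2)$ and two
small positively homothetic copies $U,V$ of $T_{h-1}$, placed near $(-1,-1)$
and $(1,1)$. Then $T_h$ has $2^h-1$ points and each $\pi_i$ is injective on it.
The functions $\pi_1,\pi_2,\pi_3$ arrange the three parts in the orders
\begin{equation*}
(\mathbf{o},U,V),\qquad(U,V,\mathbf{o}),\qquad(U,\mathbf{o},V).
\end{equation*}
We claim that if a measure $e$ satisfies $|e(\mathbf{p})|\ge1/5$ for all
$\mathbf{p}\in T_h$, then these orders have initial segments $A_1,A_2,A_3$ with
\begin{equation*}
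e(A_1)+e(A_2)-2e(A_3)\ge h/5.\tag{2.9}
\end{equation*}
This is trivial for $h=0$. If $e(\mathbf{o})>0$, take the segments given by
induction in $U$ and add $\mathbf{o}$ to $A_1$. If $e(\mathbf{o})<0$, take
those in $V$, add $U$ to all three, and add $\mathbf{o}$ to $A_1$ and $A_3$. In
both cases the left side of (2.9) grows by $|e(\mathbf{o})|$, which proves the
claim.

Now shrink and translate each $T_h$, $h\ge1$, into the square
$(2^{-h-1},2^{-h})^2$. Let $T$ be the union of these sets and the origin. Each
$\pi_i$ maps the sets $T_h$ into disjoint intervals of $(0,\infty)$. Let $m$
have mass $4^{-h}$ at each point of $T_h$, and the remaining mass $1/3$ at the
origin.

To prove (2.8), we may assume $|\lambda|>1$. Choose $h\ge1$ with
$1/5\le|\lambda|4^{-h}<4/5$. Then (2.9) applies to $e=\xi-\lambda m$ on $T_h$.
Since $|e(A_i)|\le2D(e)$, we get $h\le40D(e)$. Now (2.8) follows from
$|\lambda|<4^h$.

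Finally, $\pi_i(T)$ consists of $0$ and a sequence $u_1>u_2>\cdots$ tending to
$0$, and the masses of $\pi_i\circ m$ at the points $u_j$ are dyadic rationals.
Starting from the right end of $\Omega$, cut off consecutive clopen portions
with these $\gamma$-measures. Let $q_i=u_j$ on the $j$-th portion and $q_i=0$
on the rest of $\Omega$. This function has the required properties.
\end{proof}

A discrepancy bound for one measure does not yet give what we need, since a
sequence of small defect is not obliged to approximate any prescribed measure.
We therefore place $T$ in a larger set that forces every measure of small
defect to be close to a multiple of $m$ on $T$.

\bigskip

\textbf{Lemma 2.9.} \textit{For the projections (2.7) there exist a compact set
$Y\subset\mathbb{R}^2$, a clopen subset $Z\subset Y$, a measure $\mu^0$ on $Y$
with $\mu^0(Z)=1$, and a constant $C_1>0$ with the following properties.}

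\textit{1) The measures on $Y$ orthogonal to $\mathcal{R}$ are exactly the
multiples of $\mu^0$.}

\textit{2) $|\nu(Z)|\le2^{C_1D(\nu)}$ for every integer measure $\nu$ on $Y$.}

\begin{proof}
\textbf{Construction.} Put $\tau(t)=3|t|-2$ and
$w(t)=\frac12(7t+\tau(t)-q_3(-t))$. The maps $\tau$ and $t\mapsto-t$ send
$\Omega$ onto itself and preserve $\gamma$. Define $F_j:\Omega\to\mathbb{R}^2$,
for $1\le j\le 8$ and $j\ne5$, by the following table. The table also lists
sixteen points $\mathbf{z}_j,\mathbf{z}_{j'}$.
\begin{equation*}
\begin{array}{c|c|c|c|c|c}
j&\pi_1F_j(t)&\pi_2F_j(t)&\pi_3F_j(t)&\mathbf{z}_j&\mathbf{z}_{j'}\\ \hline
1&-4t&4t+\tau(t)&\tau(t)&(0,1)&(20,-21)\\
2&-4t&4t+q_3(t)&q_3(t)&(0,2)&(20,-17)\\
3&-3t-q_3(t)&4t+q_3(t)&t&(-3,2)&(18,-17)\\
4&3t-q_3(-t)&4t+\tau(t)&2w(t)&(-3,1)&(18,-21)\\
5&&&&(10,-8)&(30,-27)\\
6&q_1(t)&w(t)&q_1(t)+w(t)&(10,-6)&(30,-26)\\
7&w(t)&w(t)&2w(t)&(4,-6)&(23,-26)\\
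8&w(t)&q_2(t)&w(t)+q_2(t)&(4,-8)&(23,-27)
\end{array}
\end{equation*}
Apart from $q_1$ and $q_2$, all functions in the columns $\pi_1F_j$ and
$\pi_2F_j$ are strictly monotone. Hence each $F_j$ is a homeomorphism onto its
image $K_j$. Put $m_j=F_j\circ\gamma$. Put also $K_5=T$ and $m_5=m$. A primed
index has the same $F_j,K_j,m_j$ as the unprimed one. Finally, let
$\varepsilon_j=(-1)^{j+1}$ and $\varepsilon_{j'}=-\varepsilon_j$.

Two of the sixteen points have the same value of $\pi_i$ precisely for the
following pairs of indices:
\begin{equation*}
\begin{array}{ll}
i=1:&(1,2),\ (3,4),\ (5,6),\ (7,8)\ \text{ and their primed copies};\\
i=2:&(1,4),\ (2,3),\ (5,8),\ (6,7)\ \text{ and their primed copies};\\
i=3:&(1,3'),\ (1',3),\ (2,5),\ (2',5'),\ (4,7),\ (4',7'),\ (6,6'),\ (8,8').
\end{array}\tag{2.10}
\end{equation*}
For each pair $(u,v)$ in the $i$-th row we have
$\varepsilon_u=-\varepsilon_v$. By the table and Lemma 2.8, we also have
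$\pi_i\circ m_u=\pi_i\circ m_v$.

Let $Y$ be the union of the sixteen pieces $K_u+A\mathbf{z}_u$. Here $A$ is so
large that the pieces are disjoint and each $\pi_i$ maps the eight pairs of
pieces in the $i$-th row into disjoint intervals. Let $Z$ be the piece with
index $1$. Let $\mu^0$ be the sum of the corresponding translates of the
measures $\varepsilon_um_u$. Its projections cancel in pairs, so
$\mu^0\perp\mathcal{R}$.

\textbf{Rigidity.} Let $\nu$ be any measure on $Y$. Put $\delta=D(\nu)$ and
$\lambda=\nu(Z)$. Restrict $\varepsilon_u\nu$ to the $u$-th piece and translate
it back to $K_u$. Call the result $\nu_u$ and put $e_u=\nu_u-\lambda m_u$.

For measures on the line, write $e\sim e'$ if $e(I)-e'(I)=O(\delta)$ for all
intervals $I$. Here and in the rest of this proof, implied constants are
absolute. By the choice of $A$,
\begin{equation*}
\pi_i\circ e_u\sim\pi_i\circ e_v\quad
\text{for each pair $(u,v)$ in the $i$-th row of (2.10).}\tag{2.11}
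\end{equation*}
For $u\ne5,5'$, we regard $e_u$ as a measure on $\Omega$ by means of $F_u$.

Let $\check e$ denote the image of $e$ under $t\mapsto-t$. By strict
monotonicity, the first two rows of (2.10) give
\begin{equation*}
e_1\sim e_2\sim e_3\sim\check e_4,\qquad e_4\sim e_1,\qquad
e_6\sim e_7\sim e_8,\tag{2.12}
\end{equation*}
and the same relations with primes. The third row gives
$\tau\circ e_1\sim e_{3'}$ and $\tau\circ e_{1'}\sim e_3$. Consequently
\begin{equation*}
e_1\sim\check e_1,\qquad e_{1'}\sim\check e_{1'},\qquad
\tau\circ e_1\sim e_{1'},\qquad\tau\circ e_{1'}\sim e_1.\tag{2.13}
\end{equation*}
We have $e_1(\Omega)=0$, and hence $e_{1'}(\Omega)=O(\delta)$.

Let $S<\infty$ be the supremum of $|e_1(I)|$ and $|e_{1'}(I)|$ over all open or
closed half-lines $I$. If $0\notin I$, then $\tau(I)$ is a half-line whose
preimage is the disjoint union of $I$ and $-I$. So (2.13) gives
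\begin{equation*}
2e_1(I)=e_1(I)+e_1(-I)+O(\delta)=e_{1'}(\tau(I))+O(\delta),
\end{equation*}
and likewise with $1$ and $1'$ interchanged. If $0\in I$, we apply this to the
complement of $I$. It follows that $S\le S/2+O(\delta)$. Thus $e_1\sim0$ and
$e_{1'}\sim0$.

The pairs $(4,7)$ and $(4',7')$ give $e_7\sim e_4$ and $e_{7'}\sim e_{4'}$.
Together with (2.12), this shows that $e_u\sim0$ for all $u\ne5,5'$. By (2.11),
\begin{equation*}
\pi_1\circ e_5\sim q_1\circ e_6,\qquad\pi_2\circ e_5\sim q_2\circ e_8,\qquad
\pi_3\circ e_5\sim q_3\circ e_2 .
\end{equation*}
Since the functions $q_i$ are monotone, we conclude that $D(e_5)=O(\delta)$.
Similarly $D(e_{5'})=O(\delta)$.

If $\delta=0$, then all $e_u$ vanish; for $u=5,5'$ we use the injectivity of
$\pi_1$ on $T$. Hence $\nu=\lambda\mu^0$, which proves 1). If $\nu$ is an
integer measure, so is $\nu_5$. Then 2) follows from (2.8) and
$D(\nu_5-\lambda m)=O(\delta)$.
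\end{proof}

\textbf{Theorem 2.10.} \textit{There is an absolute constant $c>0$ with the
following property. Let $d\ge2$, $k\ge3$, and let
$\mathbf{a}^1,\dots,\mathbf{a}^k\in\mathbb{R}^d$ be pairwise linearly
independent. Then there is a compact set $X\subset\mathbb{R}^d$ that satisfies
the $\omega$-bolt condition with $\omega(n)=c\log n$, although
$\mathcal{M}(\sigma;W,\Theta)$ is not dense in $C(X)$ for any continuous
$\sigma$.}

\begin{proof}
On a generic two-dimensional subspace of $\mathbb{R}^d$, the functionals
$\pi_1,\pi_2,\pi_3$ remain pairwise independent. There
$\pi_3=\alpha\pi_1+\beta\pi_2$ with $\alpha\beta\ne0$. In the coordinates
$x=\alpha\pi_1$, $y=\beta\pi_2$ they are nonzero multiples of the functionals
(2.7). Let $X_3$ be the set $Y$ of Lemma 2.9 placed in this plane.

For $j=4,\dots,k$, choose $\mathbf{b}^j\perp\mathbf{a}^j$ with
$\pi_i(\mathbf{b}^j)\ne0$ for $i=1,2,3$, and put
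$X_j=X_{j-1}\cup(X_{j-1}+\mathbf{b}^j)$. We take $\mathbf{b}^j$ so long that
each of $\pi_1,\pi_2,\pi_3$ maps the two halves into disjoint intervals. Let
$X=X_k$. If a nonzero measure on $X_{j-1}$ has zero projections in the first
$j-1$ directions, then the difference between it and its translate by
$\mathbf{b}^j$ is nonzero and has zero projections in the first $j$ directions.
Starting from $\mu^0$, we obtain a nonzero measure on $X$ orthogonal to
$\mathcal{R}$. So the networks are not dense.

The set $X$ consists of $2^{k-3}$ translates of $Y$, which each of
$\pi_1,\pi_2,\pi_3$ maps into disjoint intervals. Hence the restriction of a
measure $\nu$ to any translate has defect at most $2D(\nu)$ with respect to
(2.7). Put $c=1/(4C_1)$. If $l$ has $n$ terms and $D(l)\le c\log n$, then by
Lemma 2.9
\begin{equation*}
|\mu_l(Z')|\le n^{-1}2^{2C_1c\log n}=n^{-1/2}
\end{equation*}
for each of the corresponding translates $Z'$ of $Z$.

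Let $\mu$ be a weak* limit of such measures $\mu_l$ with $n\to\infty$. Since
$Z'$ is clopen, $\mu(Z')=0$. By Lemma 2.2, $D(\mu)=0$. So on each translate of
$Y$ the measure $\mu$ is a multiple of the translate of $\mu^0$, with
coefficient $\mu(Z')=0$. Thus $\mu=0$. By weak* compactness,
$S_n(f,\omega)\to0$ for every $f\in C(X)$.
\end{proof}

An ordinary bolt has the stronger property
$\|\pi_i\circ\mu_{l_n}\|\le2/n$, because its terms cancel on hyperplanes. One
might hope to keep this property for $k>2$ by allowing unequal weights. Our
last theorem shows that this is impossible. For abstract maps the phenomenon
goes back to Sternfeld \cite{St}, and so, as far as we recall, does the use of
a free product to exhibit it. What we add is its realization by every system of
directions, including three directions in the plane.

\bigskip

\textbf{Theorem 2.11.} \textit{For any directions as in Theorem 2.10, there is
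a compact set $X\subset\mathbb{R}^d$ such that $\mathcal{R}$ is not dense in
$C(X)$ and yet every finitely supported measure $\nu$ on $X$ satisfies}
\begin{equation*}
\|\pi_1\circ\nu\|+\|\pi_2\circ\nu\|+\|\pi_3\circ\nu\|\ge\|\nu\|.\tag{2.14}
\end{equation*}

\begin{proof}
The passage from $X_3$ to $X_k$ in the previous proof preserves both
properties. So it suffices to treat the projections (2.7).

Let $G$ be the profinite completion of the free product of three groups of
order two, with generators $g_1,g_2,g_3$. It is compact and metrizable, and it
contains the free product, since the latter is residually finite. Let $r_i$ be
the continuous endomorphism of $G$ that sends $g_i$ to $1$ and fixes the other
two generators. Its image $H_i$ is a closed subgroup, fixed pointwise by $r_i$.
If $\{i,j,s\}=\{1,2,3\}$, then $H_j\cap H_s=r_jr_s(G)=\{1,g_i\}$.

The coset space $G/H_i$ is compact, metrizable and totally disconnected. So it
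embeds in the Cantor set of the sums $\sum_{n\ge0}\epsilon_n4^{-3n-i}$,
$\epsilon_n\in\{0,1\}$. Let $c_i:G\to\mathbb{R}$ be the resulting continuous
function. For $j\ne s$, the value of $c_j-c_s$ determines both $c_j$ and $c_s$.
Put $\Phi=(c_2-c_3,\,c_3-c_1)$ and $X=\Phi(G)$. Then
\begin{equation*}
\pi_i\Phi(u)=\pi_i\Phi(v)\quad\text{if and only if}\quad v\in\{u,ug_i\}.
\end{equation*}
In particular $\Phi$ is injective, and we identify $X$ with $G$.

Multiply the Haar measure by the continuous character that equals $-1$ on each
$g_i$. The resulting measure changes sign under each map $u\mapsto ug_i$. It is
therefore a nonzero measure orthogonal to $\mathcal{R}$.

On the other hand, the edges $\{u,ug_i\}$ form a forest in which every vertex
has degree three. So at least $|A|$ edges leave any finite set $A$. Applying
this to the sets $\{u:|\nu(u)|>t\}$ and integrating over $t>0$, we obtain
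\begin{equation*}
\sum_{i=1}^3\|\pi_i\circ\nu\|=\sum_{\{u,v\}}|\nu(u)+\nu(v)|
\ge\sum_{\{u,v\}}\big||\nu(u)|-|\nu(v)|\big|\ge\|\nu\|,
\end{equation*}
where $\{u,v\}$ runs over the edges.
\end{proof}

\textbf{Remark.} Theorems 2.7 and 2.10 determine the exact order $\log n$ for
finite sequences. For infinite sequences a small gap remains. On the set of
Theorem 2.10, every sequence for which $\mu_{l_n}$ has a nonzero limit
satisfies $D(l_n)>c\log n$ for all large $n$. We do not know whether the factor
$\log\log n$ in Theorems 2.6 and 2.7 can be removed. Note also that the proof
of Theorem 2.6 does not use the linearity of the maps $\pi_i$. Hence that
theorem, the density criteria and formula (2.5) hold for the sums
$\sum g_i\circ\pi_i$ with arbitrary continuous real functions
$\pi_1,\dots,\pi_k$ on a compact metric space.

\end{document}
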